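# Minimum Wasserstein distance estimation at critical smoothness: normal limits exist, asymptotically linear estimators do not

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimum Wasserstein distance estimator (W-estimator) of a target mean under covariate shift is not asymptotically linear, and this has been proposed as a source of super-efficiency. The super-efficiency does not hold, but we show that the nonlinearity can be indispensable. We consider a binary response, covariates on the $d$-dimensional torus, and two samples of comparable size. The positive covariate densities and the regression function lie in the separable Hölder space of order $d/4$. In this model the W-estimator for $d\le3$, and a closed-form extrapolation of it for every $d$, has a centered root-$n$ normal limit at every distribution. Yet no estimator is asymptotically linear at every distribution. Every estimator with a centered normal limit throughout the model has variance strictly above the efficiency bound on an open dense set. The bound can be approached within any $\epsilon>0$, and the least possible bias over a shrinking ball of radius $\delta$ is then of exact order $\delta^2/\sqrt{n\epsilon}$. The normality and non-existence results extend to data missing at random.

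## 1 Introduction

Under covariate shift, a labeled source sample and an unlabeled target sample share the conditional law of the response but have different covariate laws (Shimodaira, 2000). Efficiency theory for this problem, and for its missing data counterpart, is usually developed for asymptotically linear estimators. The justification is that an efficient regular estimator must be asymptotically linear (Tsiatis, 2006). This presupposes that an efficient estimator exists.

Lang, Zhang and Liu (2026) study an estimator outside this class. Their W-estimator reweights the source sample to minimize its Wasserstein distance to the target sample. It coincides with 1-nearest neighbor matching, as Reygner and Touboul (2020) also showed. Lang et al. state that it is asymptotically normal, is not asymptotically linear, and can beat the efficiency bound. Their variance formula omits a positive term, and Section 2.2 gives a counterexample to the super-efficiency. The question behind their paper remains: can anything be gained by giving up asymptotic linearity?

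Two lines of work bear on this question. *The first concerns matching estimators.* With a fixed number of matches they are inefficient and in general biased (Abadie and Imbens, 2006), and their limiting variance is known (Chen and Han, 2024). Efficiency is restored by bias correction with a growing number of matches (Lin, Ding and Han, 2023). Without correction, Viel, Truquet and Yamane (2025) obtain the parametric rate for $d\le4$, assuming a twice differentiable regression function and a Lipschitz source density. In this literature, nonlinearity is a removable defect.

*The second concerns the smoothness threshold $d/4$.* Quadratic and missing data functionals can be estimated efficiently above this threshold, and not uniformly at the parametric rate below it (Bickel and Ritov, 1988; Robins et al., 2008, 2009; McClean et al., 2024). Ritov and Bickel (1990) give models in which the information bound is unattainable because no root-$n$ consistent estimator exists. The work closest to ours is Efromovich and Low (1996). For integrated squared density derivatives, they show that an adaptive estimator cannot retain the optimal rate at the threshold. Mukherjee, Tchetgen Tchetgen and Robins (2016) give related bounds for missing data. These adaptation results concern maximal risk over a ball. They do not rule out an estimator that is efficient at each fixed distribution.

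We work exactly at the threshold, in the model of Assumptions 1 and 2 below. Our contributions are as follows.

- **Centered normal limits at smoothness $d/4$.** In every dimension, a closed-form extrapolated W-estimator is asymptotically normal at every distribution, with no limiting bias and no nuisance estimation. For $d\le3$ the W-estimator itself suffices.

- **No asymptotically linear competitor.** Every estimator that is root-$n$ consistent throughout the model fails to be asymptotically linear on an open dense set. If it has a centered normal limit throughout, it is strictly inefficient on an open dense set. To our knowledge, this is the first semiparametric problem shown to admit regular asymptotically normal estimators but no asymptotically linear one.

- **The exact order of the price of near-efficiency.** The efficiency bound is the infimum of the variances of our estimators. An excess variance of at most $\epsilon$ forces a local bias of order $\epsilon^{-1/2}$, and our estimators attain this order.

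Section 2 treats covariate shift, Section 3 treats missing data, and Section 4 discusses the scope of the results. The supplementary material contains all proofs.

## 2 W-estimation under covariate shift

Let $\mathbb T=\mathbb R^d/\mathbb Z^d$, with flat distance $|x-y|$. We observe an i.i.d. source sample $(X_i,Y_i)$, $1\le i\le n$, where $X_i$ has density $f_0$ and $Y_i\mid X_i\sim\mathrm{Bernoulli}\{\mu(X_i)\}$. Independently, we observe an i.i.d. target sample $\tilde X_j$, $1\le j\le m$, with density $f_1$. The parameter of interest is
$$\theta(P)=\int\mu f_1,\qquad P=(f_0,f_1,\mu).$$

Put $s=d/4$. Let $\|\cdot\|_s$ be the Hölder norm of order $s$, which is the $C^s$ norm when $s$ is an integer. Let $\mathcal H$ be the closure of $C^\infty(\mathbb T)$ in this norm. It is a separable Banach algebra that contains the reciprocals of its positive elements. For $d=4$ it is $C^1$, and for $d=8$ it is $C^2$.

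**Assumption 1.** $P$ belongs to
$$\mathcal M=\Big\{(f_0,f_1,\mu)\in\mathcal H^3:\ f_0,f_1>0,\ \int f_0=\int f_1=1,\ 0<\mu<1\Big\}.$$

**Assumption 2.** With $N=n+m$, we have $n/N\to\eta\in(0,1)$.

Both assumptions are in force throughout this section. We give $\mathcal M$ the maximum of the three norms and write $\mathcal B(P,\delta)$ for its closed balls. As an open subset of a closed affine subspace of $\mathcal H^3$, the model $\mathcal M$ is a Baire space.

Write $r=f_1/f_0$, $\nu=\mu(1-\mu)$ and $\varepsilon_i=Y_i-\mu(X_i)$. Let $\mathbb E_1$ and $\mathrm{Var}_1$ refer to the target population. The efficiency bound (Lang et al., 2026, Lemma 1) is
$$\sigma^2_{\rm eff}(P)=\frac{\mathrm{Var}_1(\mu)}{1-\eta}+\frac{\mathbb E_1(r\nu)}{\eta}.$$
It is the limiting variance of
$$S_N(P)=\sqrt N\Big[\frac1n\sum_{i}r(X_i)\varepsilon_i+\frac1m\sum_j\{\mu(\tilde X_j)-\theta(P)\}\Big].$$

An estimator $T=(T_N)$ is any sequence of real statistics. Put $Z_N(P)=\sqrt N\{T_N-\theta(P)\}$. We use three notions.

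- $T$ is *root-$N$ consistent at $P$* if $Z_N(P)=O_P(1)$.
- $T$ *converges locally uniformly at $P$* if the law of $Z_N(P_N)$ under $P_N$ converges to one and the same limit for every sequence $P_N\to P$. This implies regularity along the usual paths $P+N^{-1/2}H$.
- $T$ is *asymptotically linear at $P$* if, for some centered square-integrable $\psi_0,\psi_1$,
$$Z_N(P)=N^{-1/2}\Big\{\sum_i\psi_0(X_i,Y_i)+\sum_j\psi_1(\tilde X_j)\Big\}+o_P(1).\tag{1}$$

The functions in (1) may depend on $P$. They may also depend on $N$, provided that their second moments stay bounded.

### 2.1 Extrapolated W-estimator

Let $X_{(k)}(x)$ be the $k$th nearest source point to $x$, and let $Y_{(k)}(x)$ be its response. The W-estimator is $m^{-1}\sum_jY_{(1)}(\tilde X_j)$. Retain each source point independently with probability $q\in(0,1]$, and average the W-estimator over this thinning, counting an empty sample as zero. The result is
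$$\hat\theta^{(q)}=\frac1m\sum_{j=1}^m\sum_{k=1}^nq(1-q)^{k-1}Y_{(k)}(\tilde X_j).$$
Set
$$L=\lfloor d/4\rfloor+1,\qquad c_l=2(-1)^{l-1}\binom{2L}{L+l}\Big/\binom{2L}{L},\quad 1\le l\le L,$$
so that $\sum_lc_l=1$. For fixed $p\in(0,1]$, let $q_l=p/l^d$. The *extrapolated W-estimator* is
$$\hat\theta_p=\sum_{l=1}^Lc_l\,\hat\theta^{(q_l)}=\sum_{i=1}^nw_iY_i,$$
where
$$w_i=\frac1m\sum_{j=1}^m a_{R_i(\tilde X_j)},\qquad a_k=\sum_{l=1}^Lc_lq_l(1-q_l)^{k-1},$$
and $R_i(x)$ is the rank of $X_i$ by distance from $x$.

For $d\le3$, $\hat\theta_1$ is the W-estimator. For $4\le d\le7$, it is $\frac43\hat\theta^{(1)}-\frac13\hat\theta^{(2^{-d})}$. The geometric weights come from bagging (Hall and Samworth, 2005), and Demirkaya et al. (2024) combine bagged nearest neighbor estimators across scales to cancel pointwise bias. What we need here is a cancellation up to order $2s$, twice the smoothness of any of the three unknown functions.

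### 2.2 Asymptotic properties of the extrapolated W-estimator

Let $\Pi$ be a unit-rate Poisson process on $\mathbb R^d$, and let $B_z$ be the open ball with center $z$ and radius $|z|$. Define $U=\int a_{1+\Pi(B_z)}\,dz$ and
$$\Delta_p(P)=\frac{\sum_ka_k^2}{1-\eta}\,\mathbb E_1(\nu)+\frac{\mathrm{Var}(U)}{\eta}\,\mathbb E_1(r\nu),\qquad V(P)=\frac{\mathbb E_1(\nu)}{1-\eta}+\frac{\mathbb E_1(r\nu)}{\eta}.$$

**Theorem 1.** *Fix $p\in(0,1]$ and let $P_N\to P$ in $\mathcal M$. Under $P_N$,*
$$\sqrt N\{\hat\theta_p-\theta(P_N)\}\xrightarrow{d}\mathcal N\big(0,\ \sigma^2_{\rm eff}(P)+\Delta_p(P)\big),$$
*with convergence of the first two moments, and*
$$\mathbb E\big[\sqrt N\{\hat\theta_p-\theta(P_N)\}-S_N(P_N)\big]^2\to\Delta_p(P).\tag{2}$$
*Moreover, $0<\Delta_p(P)\le16\,p\,V(P)$.*

For the W-estimator, $U$ is the volume of the typical Poisson–Voronoi cell, and the limiting variance is
$$\frac{\mathrm{Var}_1(Y)}{1-\eta}+\frac{\mathbb E(U^2)\,\mathbb E_1(r\nu)}{\eta}.$$
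This is the form expected from Abadie and Imbens (2006) and Chen and Han (2024). Theorem 2 of Lang et al. (2026) retains only the first term.

For a counterexample, take $d=1$, $f_0=f_1=1$, $\mu=1/2$ and $m=n$. Then $\mathbb E(U^2)=3/2$, so $\sqrt m(\hat\theta_1-\theta)$ has limiting variance $5/8$, whereas their formula gives $1/4$. The same holds on the interval $[0,1]$, which is their own example. Indeed, matches on the interval and on the circle differ only for target points outside the range of the source sample, and the expected number of these is $2m/(n+1)$.

### 2.3 Non-existence of asymptotically linear estimators

Since $\Delta_p\to0$ as $p\to0$, one might expect a slowly decreasing or data-driven $p$ to give an efficient estimator. Neither this nor any other construction does so throughout $\mathcal M$.

**Proposition 1.** *If $T$ is asymptotically linear at $P\in\mathcal M$, then for all $\delta,A>0$,*
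$$\limsup_{N\to\infty}\ \sup_{Q\in\mathcal B(P,\delta)}Q\{|Z_N(Q)|>A\}=1.$$
*In particular, an estimator that converges locally uniformly at $P$ is not asymptotically linear at $P$.*

Thus $\hat\theta_p$ is asymptotically linear at no point of $\mathcal M$. Our main result requires no uniformity, regularity or moment condition on the estimator.

**Theorem 2.** *Let $T$ be any estimator.*

*(i) If $T$ is asymptotically linear on a dense subset of a nonempty open set $O\subset\mathcal M$, then the points of $O$ at which $T$ is root-$N$ consistent form a meager set. Hence an estimator that is root-$N$ consistent throughout $\mathcal M$ is asymptotically linear only on a nowhere dense set, and no estimator is asymptotically linear throughout $\mathcal M$.*

*(ii) If $Z_N(P)\xrightarrow{d}\mathcal N(0,v(P))$ under every $P\in\mathcal M$, then $v>\sigma^2_{\rm eff}$ on an open dense subset of $\mathcal M$.*

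Smooth triples are dense in $\mathcal M$. Consequently, any procedure that is asymptotically linear whenever the nuisance functions are smooth loses root-$N$ consistency at a generic point of $\mathcal M$. At every such point $\hat\theta_p$ remains asymptotically normal.

The exceptional sets in Theorem 2 cannot be dropped. Replacing $\hat\theta_p$ by $1/2$ whenever $|\hat\theta_p-1/2|\le N^{-1/4}$ gives a Hodges estimator with $v=0$ on $\{\theta=1/2\}$.

### 2.4 The price of near-efficiency

We now quantify how closely the bound can be approached. Define
$$\mathrm{Bias}(T;P,\delta)=\limsup_{N\to\infty}\ \sup_{Q\in\mathcal B(P,\delta)}\sqrt N\,|\mathbb E_QT_N-\theta(Q)|.$$

**Theorem 3.** *For each $P\in\mathcal M$ there are $c,C,\delta_0>0$, depending only on $P,d,\eta$, such that the following hold for all $\epsilon\in(0,1]$.*

*(i) Every estimator with $\limsup_N N\,\mathrm{Var}_P(T_N)\le\sigma^2_{\rm eff}(P)+\epsilon$ satisfies*
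$$\liminf_{\delta\to0}\ \delta^{-2}\,\mathrm{Bias}(T;P,\delta)\ge c/\sqrt\epsilon.$$

*(ii) For $p=\min\{1,\epsilon/(16V(P))\}$, the estimator $\hat\theta_p$ meets this variance condition, and $\mathrm{Bias}(\hat\theta_p;P,\delta)\le C\delta^2/\sqrt\epsilon$ for all $\delta\le\delta_0$.*

The obstruction disappears under any additional Hölder smoothness.

**Corollary 1.** *For every $\sigma$-compact $\mathcal K\subset\mathcal M$ there is a deterministic sequence $p_N\to0$ such that*
$$\sqrt N\{\hat\theta_{p_N}-\theta(P)\}=S_N(P)+o_P(1)\quad\text{for all }P\in\mathcal K.$$
*One may take $\mathcal K$ to contain every $P\in\mathcal M$ whose components are Hölder of some order greater than $d/4$.*

## 3 Extension to missing data problems

Now we observe $N$ i.i.d. copies of $(X,D,DY)$. Here $X$ has density $f$, and given $X$ the variables $D$ and $Y$ are independent Bernoulli variables with means $\pi(X)$ and $\mu(X)$. The parameter is $\vartheta=\int\mu f$, and the model is
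$$\mathcal M^*=\Big\{(f,\pi,\mu)\in\mathcal H^3:\ f>0,\ \int f=1,\ 0<\pi<1,\ 0<\mu<1\Big\}.$$
The efficiency bound is $\sigma_*^2=\mathrm{Var}\{\mu(X)\}+\mathbb E\{\nu(X)/\pi(X)\}$ (Hahn, 1998).

Put $\eta=\int\pi f$, $f_0=\pi f/\eta$ and $f_1=(1-\pi)f/(1-\eta)$. This identifies $\mathcal M^*$ homeomorphically with $(0,1)\times\mathcal M$. We treat the $n$ complete cases as the source sample and the $m$ incomplete cases as the target sample, and define
$$\hat\vartheta_p=\frac1N\Big(\sum_{i=1}^ND_iY_i+m\hat\theta_p\Big),$$
with $\hat\theta_p=0$ if $nm=0$. Asymptotic linearity now has its usual one-sample meaning.

**Theorem 4.** *(i) Fix $p\in(0,1]$. If $P_N\to P$ in $\mathcal M^*$, then under $P_N$,*
$$\sqrt N\{\hat\vartheta_p-\vartheta(P_N)\}\xrightarrow{d}\mathcal N\big(0,\ \sigma_*^2+(1-\eta)^2\Delta_p\big).$$
*(ii) Proposition 1 and Theorem 2 hold with $(\mathcal M^*,\vartheta,\sigma_*^2)$ in place of $(\mathcal M,\theta,\sigma^2_{\rm eff})$.*

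Theorem 4 of Lang et al. (2026) gives the W-estimator the complete-data variance $\mathrm{Var}(Y)$. Since $\mathrm{Var}(Y)<\sigma_*^2$, part (ii) shows that no estimator has this centered normal limit throughout $\mathcal M^*$.

## 4 Discussion

At smoothness $d/4$, nonlinearity is necessary for root-$N$ inference to be valid throughout the model. The nonlinear part of an estimator can be made as small as we please, but it cannot be removed. The reason is that some perturbations of $f_1$ and $\mu$ move $\theta$ by an arbitrarily large multiple of $N^{-1/2}$ while leaving every linear statistic essentially unchanged.

The use of Baire category is essential. Every Borel prior on $\mathcal M$ is carried by a $\sigma$-compact set. By Corollary 1, each prior therefore admits an estimator that is efficient almost surely, so no argument based on a single prior could prove Theorem 2.

We have treated binary responses, a domain without boundary, and a common smoothness for the three functions. Boundaries, unequal smoothness and the optimal constant in Theorem 3 remain open.

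## Supplementary material

Below, $c$ and $C$ are positive constants that may depend on $P,d,\eta$ and may change from line to line.

### S1 The bias of the extrapolated W-estimator

**Lemma 1.** *For each $P\in\mathcal M$ there are $C,\delta_0>0$ such that $\mathrm{Bias}(\hat\theta_p;P,\delta)\le C\delta^2/\sqrt p$ for all $p\in(0,1]$ and $\delta\in(0,\delta_0]$.*

*Proof.* Let $\delta_0$ be half the minimum of the source density of $P$. For a continuous triple $Q=(f_0,f_1,\mu)$ with $f_0>0$, extended periodically, and for $h\in\mathbb R$, define
$$b_Q(h)=\int_{\mathbb R^d}\int_{\mathbb T}f_1(x)\,\mu(x+hu)\,f_0(x+hu)\,e^{-\Lambda}\,dx\,du,\qquad \Lambda=\int_{|v|\le|u|}f_0(x+hv)\,dv.$$
The function $b_Q$ is even, and $b_Q(0)=\int\mu f_1$.

*Step 1: reduction to a finite difference.* Let $Q\in\mathcal B(P,\delta)$, and let $F(x,y)$ be the $f_0$-mass of the ball with center $x$ and radius $|y-x|$. Given $X_1=y$, the variable $R_1(x)-1$ is binomial with parameters $n-1$ and $F(x,y)$. Hence
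$$\mathbb E_Q\hat\theta^{(q)}=nq\iint f_1(x)\mu(y)f_0(y)\{1-qF(x,y)\}^{n-1}\,dy\,dx.$$
Put $h=(nq)^{-1/d}$. Where $|y-x|<1/2$, the substitution $y=x+hu$ gives $qF=\Lambda/n$. The remaining region contributes an exponentially small amount, and so does the region $h|u|\ge1/2$ in $b_Q(h)$. For $0\le\Lambda\le n$ and $n\ge2$,
$$|(1-\Lambda/n)^{n-1}-e^{-\Lambda}|\le Cn^{-1}(1+\Lambda^2)e^{-\Lambda/2}.$$
Therefore $\mathbb E_Q\hat\theta^{(q)}=b_Q(h)+O(1/n)$ for fixed $q$, uniformly on the ball.

Now take $h=(np)^{-1/d}$, so that $q_l$ corresponds to $lh$. By evenness,
$$\mathbb E_Q\hat\theta_p-\theta(Q)=-\binom{2L}{L}^{-1}\mathcal D_hb_Q+O(1/n),\qquad \mathcal D_hb=\sum_{l=-L}^L(-1)^l\binom{2L}{L+l}b(lh).\tag{3}$$
Since $\mathcal D_h$ is a difference of order $2L$,
$$|\mathcal D_hb|\le C\min\{\|b\|_\infty,\ h^{2L}\|b^{(2L)}\|_\infty\}.\tag{4}$$

*Step 2: dyadic smoothing.* We use the telescoping device of Meyer (1981). Let $\chi$ be smooth and even, with $\chi(\xi)=1$ for $|\xi|\le1$ and $\chi(\xi)=0$ for $|\xi|\ge2$. Let $K_j$ multiply the Fourier coefficient at $\xi\in\mathbb Z^d$ by $\chi(2^{-j}\xi)$, and put $G_j=K_{j+1}-K_j$. We need the classical Jackson, Bernstein and Landau–Kolmogorov inequalities:
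$$\|\phi-K_j\phi\|_\infty\le C2^{-j\gamma}\|\phi\|_\gamma,\qquad \|G_j\phi\|_{C^k}\le C2^{jk}\|G_j\phi\|_\infty,\qquad \|\phi\|_{C^i}\le C\|\phi\|_\infty^{1-i/k}\|\phi\|_{C^k}^{i/k}.$$
They hold for $\gamma>0$ and integers $0\le i\le k$, $k\ge1$, with constants depending on $\gamma$ or $k$.

We have $2^{js}\|G_jP\|_\infty\to0$, because this holds for smooth functions and these are dense in $\mathcal H$. Write $Q_{j,t}=K_jQ+tG_jQ$ for $t\in[0,1]$. There is $J=J(\delta)\ge1$ such that, for all $j\ge J$ and $Q\in\mathcal B(P,\delta)$,
$$\|G_jQ\|_\infty\le C\delta2^{-js},\qquad 1+\|Q_{j,t}\|_{C^k}\le C\delta2^{j(k-s)}\quad(k=L,3L).\tag{5}$$
The first bound is Jackson's inequality for $Q-P$, together with the preceding limit. The second follows by summing Bernstein's inequality over the blocks and enlarging $J$, since $k>s$. We may also assume that $\|Q_{j,t}\|_\infty\le C$ and that the first component of $Q_{j,t}$ is at least $c$. These constants do not depend on $\delta$.

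*Step 3: one dyadic increment.* Put
$$\beta_j=b_{K_{j+1}Q}-b_{K_jQ}=\int_0^1\partial_tb_{Q_{j,t}}\,dt.$$
The derivative in $t$ has four terms, one for each occurrence of a component of $Q_{j,t}$ in the integrand. Each term has the form
$$\int du\int\mathfrak m_u(dv)\int_{\mathbb T}(G_j\phi)(x+hv)\,H_0(h,x)\,dx.$$
Here $\phi$ is a component of $Q$, and $H_0$ is the product of the remaining factors, always including $e^{-\Lambda}$. The measure $\mathfrak m_u$ is the point mass at $0$, the point mass at $u$, or minus Lebesgue measure on $\{|v|\le|u|\}$.

After a translation, the inner integral is $\int(G_j\phi)(x)H(h,x)\,dx$ with $H(h,x)=H_0(h,x-hv)$. All dependence on $h$ is now in $H$.

By the product and chain rules, a derivative of $H$ in $(h,x)$ of order at most $k$ is a finite sum of terms bounded by
$$C(1+|u|)^Ce^{-c|u|^d}\prod_i\|Q_{j,t}\|_{C^{k_i}},\qquad \sum_ik_i\le k.$$
By the Landau–Kolmogorov inequality, the last product is at most $C(1+\|Q_{j,t}\|_{C^k})$.

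The frequencies of $G_j\phi$ lie in $\{|\xi|>2^j\}$, so $G_j\phi$ is orthogonal to the range of $K_{j-1}$. Jackson's inequality and (5) therefore give, for $k\in\{0,2L\}$,
$$\Big|\int(G_j\phi)\,\partial_h^kH\,dx\Big|\le C\|G_j\phi\|_\infty\,2^{-jL}\,\|\partial_h^kH(h,\cdot)\|_{C^L}\le C\delta^22^{j(k-2s)}(1+|u|)^Ce^{-c|u|^d}.$$
Integrating over $v$, $u$ and $t$ yields $\|\beta_j^{(k)}\|_\infty\le C\delta^22^{j(k-2s)}$.

*Step 4: summation.* By dominated convergence, $b_Q=b_{K_JQ}+\sum_{j\ge J}\beta_j$. The derivative of order $2L$ of $b_{K_JQ}$ is bounded by a constant $C_J$, uniformly on the ball. Since $L>s$, (4) gives
$$|\mathcal D_hb_Q|\le C_Jh^{2L}+C\delta^2\sum_{j\ge J}2^{-2js}\min\{1,(2^jh)^{2L}\}\le C_Jh^{2L}+C\delta^2h^{2s}.$$
Finally, $h^{2s}=(np)^{-1/2}$ and $h^{2L}=o(N^{-1/2})$. The lemma follows from (3). ∎

### S2 Proof of Theorem 1

All expectations are under $P_N$, whose components converge uniformly to those of $P$. Constants may now depend on $p$. We have $\sum_ka_k=1$ and $|a_k|\le C\rho^k$ for some $\rho\in(0,1)$. Write
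$$\hat\theta_p-\theta(P_N)=\frac1m\sum_j\{\mu(\tilde X_j)-\theta(P_N)\}+\sum_iw_i\varepsilon_i+\Xi_N,\tag{6}$$
where $\Xi_N=m^{-1}\sum_je(\tilde X_j)$ and $e(x)=\sum_{k\le n}a_k\mu(X_{(k)}(x))-\mu(x)$.

*Step 1: moment bounds.* Fix $t\in(0,1)$ and $k\ge1$. The binomial law of $R_1(x)$ and Hölder's inequality give
$$\mathbb E\Big\{\prod_{i=1}^kt^{R_1(x_i)}\,\Big|\,X_1\Big\}\le C\prod_{i=1}^ke^{-cn|x_i-X_1|^d}.\tag{7}$$
Integrating over $x_1,\dots,x_k$ shows that $n\int t^{R_1(x)}dx$ has bounded moments of every order. The same is true of $nw_1$. Indeed, by (7) its $k$th absolute moment is at most $C\,\mathbb E(\sum_je^{-cn|\tilde X_j-X_1|^d})^k$. Given $X_1$, the $m$ summands are independent, lie in $[0,1]$, and have mean $O(1/n)$.

*Step 2: $N\,\mathbb E\,\Xi_N^2\to0$.* For each $\delta>0$, $P_N$ eventually lies in $\mathcal B(P,\delta)$. Lemma 1 therefore gives $\sqrt N\,\mathbb E\,\Xi_N\to0$.

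For the variance, put $\mu_k(x)=\mu(X_{(k)}(x))-\mu(x)$ for $k\le n$, and $\mu_k(x)=-\mu(x)$ for $k>n$. Then $e=\sum_{k\ge1}a_k\mu_k$. The variable
$$\Omega=\sup_x\sum_{k\ge1}\rho^{k/2}|\mu_k(x)|$$
is bounded. It tends to zero in probability, because the regression functions are equicontinuous and $\sup_x|X_{(k)}(x)-x|\to0$ in probability for each fixed $k$.

Deleting $X_1$ replaces $\mu_k(x)$ by $\mu_{k+1}(x)$ for $k\ge R_1(x)$. It therefore changes $e(x)$ by at most $C\Omega\rho^{R_1(x)/2}$. The Efron–Stein inequality and Step 1 give
$$\mathrm{Var}\Big(\int ef_1\Big)\le Cn\,\|\Omega\|_{L^4}^2\,\Big\|\int\rho^{R_1(x)/2}dx\Big\|_{L^4}^2=o(1/n).$$
Conditioning on the source sample, we obtain
$$\mathrm{Var}(\Xi_N)\le Cm^{-1}\mathbb E\Omega^2+\mathrm{Var}\Big(\int ef_1\Big)=o(1/N).$$

*Step 3: a law of large numbers for the weights.* We use local Poisson approximation, as in Penrose and Yukich (2003). Put $\tau=(1-\eta)/\eta$. For $x\in\mathbb T$, let $\Pi_0$ and $\Pi_1$ be independent homogeneous Poisson processes with rates $f_0(x)$ and $\tau f_1(x)$, computed from $P$. Define
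$$W_x=\tau^{-1}\sum_{z\in\Pi_1}a_{1+\Pi_0(B_z)}.$$

Condition on $X_1=x_1$ and $X_2=x_2\ne x_1$, and magnify the remaining data by $n^{1/d}$ around each of these points. On bounded sets, the resulting processes converge in total variation to independent pairs $(\Pi_0,\Pi_1)$ with the rates at $x_1$ and $x_2$.

In $nw_i$, $i=1,2$, the terms with $|\tilde X_j-x_i|\le An^{-1/d}$ depend only on points within distance $2An^{-1/d}$ of $x_i$. By the argument for (7), the other terms have expected absolute sum at most $C\int_{|z|>A}e^{-c|z|^d}dz$. The same tail bound holds for $W_{x_i}$. Letting $A\to\infty$ shows that $(nw_1,nw_2)$ converges in law to independent variables distributed as $W_{x_1}$ and $W_{x_2}$.

Let $\Phi(x,w)$ be continuous with polynomial growth in $w$. By exchangeability and Step 1, the first two moments of the following average converge to the right side and its square. Thus
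$$\frac1n\sum_i\Phi(X_i,nw_i)\to\int\mathbb E\,\Phi(x,W_x)\,f_0(x)\,dx\quad\text{in }L^2.\tag{8}$$

For every $k\ge1$,
$$\int\Pr\{\Pi(B_z)=k-1\}\,dz=\int_0^\infty \frac{e^{-t}t^{k-1}}{(k-1)!}\,dt=1.$$
Hence $\mathbb EU=1$. Conditioning on $\Pi_0$ and rescaling give
$$\mathbb EW_x=r(x),\qquad\mathrm{Var}(W_x)=\tau^{-1}r(x)\sum_ka_k^2+r(x)^2\,\mathrm{Var}(U).$$
In particular, $\eta^{-1}\int\mathrm{Var}(W_x)\,\nu f_0\,dx=\Delta_p(P)$.

*Step 4: the limit.* By (8), the following hold in $L^1$:
$$N\sum_iw_i^2\nu(X_i)\to\frac{\mathbb E_1(r\nu)}\eta+\Delta_p,\qquad N\sum_i\Big\{w_i-\frac{r(X_i)}n\Big\}^2\nu(X_i)\to\Delta_p,\qquad N^{3/2}\sum_i|w_i|^3\to0.$$
Given all covariates, Lyapunov's theorem applies to $\sqrt N\sum_iw_i\varepsilon_i$, and the limiting variance is nonrandom. This term is therefore asymptotically independent of the first term of (6), which obeys the ordinary central limit theorem. The two terms are also uncorrelated. Together with Step 2, this proves normality and the convergence of moments. The second limit in the display proves (2).

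*Step 5: the size of $\Delta_p$.* It is positive because $\sum_ka_k=1$. Let $U_q=\int q(1-q)^{\Pi(B_z)}dz$, and let $|B|$ denote volume. The Poisson generating function and rescaling give
$$\mathbb EU_q^2=\iint\exp\{-|B_z|-|B_{z'}|+q|B_z\cap B_{z'}|\}\,dz\,dz'.$$
The right side is convex in $q$ and equals $1$ at $q=0$. At $q=1$ it is at most $\int_0^\infty\!\int_0^\infty e^{-\max(t,t')}dt\,dt'=2$, a bound also noted by Devroye et al. (2017). Thus $\mathrm{Var}(U_q)\le q$. Also, $\sum_kq^2(1-q)^{2k-2}\le q$.

By the triangle inequality, both $\mathrm{Var}(U)$ and $\sum_ka_k^2$ are at most $p(\sum_l|c_l|l^{-d/2})^2$. The sum in parentheses is $1$ if $d\le3$. Otherwise it is at most $2\sum_ll^{-2}<4$. ∎

### S3 A family of alternatives

The following random-sign mixture is of the type used by Birgé and Massart (1995) and Robins et al. (2009). We place it on top of the least favorable direction and compute its effect on linear statistics.

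Fix $\varphi\in C_c^\infty((0,1)^d)$ with $\int\varphi=0$ and $\int\varphi^2=1$. Given $\kappa>0$, let $M$ be the smallest $d$th power of an integer with $M\ge\kappa N$. For $z\in\{0,\dots,M^{1/d}-1\}^d$ and independent uniform signs $\lambda_z$, put
$$\varphi_z(x)=M^{-1/4}\varphi(M^{1/d}x-z),\qquad\phi_\lambda=\sum_z\lambda_z\varphi_z.$$
Because $s=d/4$, we have $\|\phi_\lambda\|_s\le C_0$ for a constant $C_0$ depending only on $\varphi$ and $d$. The $\varphi_z$ have disjoint supports, and $\int\varphi_z^2=M^{-3/2}$. Bessel's inequality gives
$$\mathbb E_\lambda\Big(\int\phi_\lambda\psi\Big)^2=\sum_z\Big(\int\varphi_z\psi\Big)^2\le M^{-3/2}\int\psi^2\qquad(\psi\in L^2).\tag{9}$$

Fix $P\in\mathcal M$, and put $\zeta_1=f_1(\mu-\theta)/(1-\eta)$ and $\zeta_2=r\nu/\eta$. Both belong to $\mathcal H$, and
$$\int\zeta_1\mu+\int\zeta_2f_1=(1-\eta)\int\frac{\zeta_1^2}{f_1}+\eta\int\frac{\zeta_2^2f_0}{\nu}=\sigma^2_{\rm eff}.\tag{10}$$
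Given $\delta>0$ and $t\in\mathbb R$, let $\omega=\delta/(2C_0)$ and
$$Q_\lambda=(f_0,\ f_1+H_1,\ \mu+H_2),\qquad H_i=tN^{-1/2}\zeta_i+\omega\phi_\lambda.$$
For large $N$, every $Q_\lambda$ lies in $\mathcal B(P,\delta)$. Let $\bar Q_N$ be the law of the data averaged over $\lambda$. Let $\chi_N^2$ be its chi-square divergence from the law under $P$, and put $\Gamma=\|1/f_1+f_0/\nu\|_\infty^2$.

**Lemma 2.** *For fixed $\delta,\kappa,t$, the following hold.*

*(a) $\sqrt N\{\theta(Q_\lambda)-\theta(P)\}\to t\sigma^2_{\rm eff}+\omega^2/\sqrt\kappa$ in mean square over $\lambda$.*

*(b) $\limsup_N(1+\chi^2_N)\le\exp(t^2\sigma^2_{\rm eff}+\Gamma\omega^4/\kappa^2)$.*

*(c) Let $t=0$, and let $\ell_N$ be the linear statistic in (1), with $\mathbb E_P\psi_0^2,\mathbb E_P\psi_1^2\le\bar v$. Then $\limsup_N\mathbb E_{\bar Q_N}\ell_N^2\le\bar v$.*

*Proof.* (a) We have
$$\theta(Q_\lambda)-\theta(P)=\int H_1\mu+\int H_2f_1+\int H_1H_2.$$
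The terms linear in $\phi_\lambda$ are negligible by (9), since $NM^{-3/2}\to0$. The claim follows from (10) and $\int\phi_\lambda^2=M^{-1/2}$.

(b) The likelihood ratio is $1+H_1(\tilde X)/f_1(\tilde X)$ for a target observation and $1+H_2(X)\varepsilon/\nu(X)$ for a source observation. Let primes refer to an independent copy $\lambda'$. Using $1+x\le e^x$,
$$1+\chi_N^2\le\mathbb E_{\lambda,\lambda'}\exp\Big\{m\int\frac{H_1H_1'}{f_1}+n\int\frac{H_2H_2'f_0}{\nu}\Big\}.$$
By (10), the exponent equals
$$t^2\sigma^2_{\rm eff}+o(1)+\sum_z\alpha_z(\lambda_z+\lambda_z')+\sum_z\gamma_z\lambda_z\lambda_z',$$
with nonrandom coefficients. By (9), $\sum_z\alpha_z^2=O(NM^{-3/2})=o(1)$. Also, $\gamma_z=\omega^2\int\varphi_z^2(m/f_1+nf_0/\nu)$, so
$$\sum_z\gamma_z^2\le\Gamma\omega^4N^2/M^2\le\Gamma\omega^4/\kappa^2.$$
Separate the two random sums by the Cauchy–Schwarz inequality and apply $\cosh x\le e^{x^2/2}$.

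(c) The one-observation likelihood ratios tend to one uniformly. Hence $\mathrm{Var}_{Q_\lambda}(\ell_N)\le\bar v+o(1)$, uniformly in $\lambda$. Moreover,
$$\mathbb E_{Q_\lambda}\ell_N=\omega N^{-1/2}\int\phi_\lambda\big[nf_0\{\psi_0(\cdot,1)-\psi_0(\cdot,0)\}+m\psi_1\big].$$
The function in brackets has $L^2$ norm $O(N)$. By (9), this mean has second moment $O(NM^{-3/2})=o(1)$ over $\lambda$. ∎

### S4 Proofs of Proposition 1 and Theorem 2

*Proof of Proposition 1.* Take $t=0$. By Lemma 2(b), $\bar Q_N$ is contiguous to the law under $P$. The remainder in (1) is therefore negligible under $\bar Q_N$ as well. By Lemma 2(a), under the joint law of $\lambda$ and the data,
$$Z_N(Q_\lambda)=\ell_N-\omega^2/\sqrt\kappa+o_p(1).$$
If $\omega^2/\sqrt\kappa>A+1$, Lemma 2(c) and Chebyshev's inequality give
$$\limsup_N\ \mathbb E_\lambda\,Q_\lambda\{|Z_N(Q_\lambda)|\le A\}\le\frac{\bar v}{(\omega^2/\sqrt\kappa-A-1)^2}.$$
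Letting $\kappa\to0$ proves the first assertion.

For the second, choose $N_i\uparrow\infty$ and $Q_i\in\mathcal B(P,1/i)$ with $Q_i\{|Z_{N_i}(Q_i)|>i\}>1/2$. Put $P_{N_i}=Q_i$, and $P_N=P$ for all other $N$. Then $P_N\to P$, but $Z_N(P_N)$ is not tight. ∎

*Proof of Theorem 2.* Let $\mathcal L_N(Q)$ be the law of $Z_N(Q)$ under $Q$. For fixed $N$ it is weakly continuous in $Q$, because $\theta$ is continuous and the law of the data is continuous in total variation.

(i) The sets
$$\mathcal F_k=\big\{Q\in\mathcal M:\ Q\{|Z_N(Q)|>k\}\le1/2\text{ for all }N\ge k\big\}$$
are closed by the portmanteau theorem. Their union contains every point of root-$N$ consistency. By Proposition 1, no point of asymptotic linearity is interior to any $\mathcal F_k$. Under the hypothesis, each $\mathcal F_k\cap O$ is thus nowhere dense, which proves the first assertion. The others follow because no nonempty open subset of $\mathcal M$ is meager, and because (1) implies root-$N$ consistency.

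(ii) We first apply Osgood's classical category argument. Let $\varrho$ be the Prokhorov metric and let $\mathcal L_\infty(Q)=\mathcal N(0,v(Q))$. For each $i$, the closed sets
$$\mathcal F_{k,i}=\big\{Q:\ \varrho(\mathcal L_N(Q),\mathcal L_{N'}(Q))\le1/i\text{ for all }N,N'\ge k\big\},\qquad k\ge1,$$
cover $\mathcal M$. By Baire's theorem, $\mathcal G=\bigcap_i\bigcup_k\operatorname{int}\mathcal F_{k,i}$ is dense.

Fix $P\in\mathcal G$ and $i$. Choose $k$ and a neighborhood of $P$ inside $\mathcal F_{k,i}$ on which $\varrho(\mathcal L_k(Q),\mathcal L_k(P))\le1/i$. On this neighborhood,
$$\varrho(\mathcal L_N(Q),\mathcal L_\infty(P))\le3/i\qquad\text{for }k\le N\le\infty.$$
Hence $T$ converges locally uniformly at $P$, and $v$ is continuous at $P$. By Proposition 1, $T$ is not asymptotically linear at $P$.

Next we use the equality case of the convolution theorem, whose proof is short here. The alternatives $P+tN^{-1/2}(0,\zeta_1,\zeta_2)$ have bounded scores, and their log likelihood ratios are
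$$tS_N(P)-t^2\sigma^2_{\rm eff}/2+o_P(1).$$
Under them, $Z_N(P)\xrightarrow{d}\mathcal N(t\sigma^2_{\rm eff},v(P))$, by (10) and local uniformity. Let $(Z,S)$ be any subsequential limit of $(Z_N(P),S_N(P))$ under $P$. Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6) gives
$$\mathbb E\{Z\exp(tS-t^2\sigma^2_{\rm eff}/2)\}=t\sigma^2_{\rm eff}\qquad\text{for all }t.$$
Both marginals are Gaussian, so we may differentiate at $t=0$. This gives $\mathbb E(ZS)=\sigma^2_{\rm eff}$, and hence
$$\mathbb E(Z-S)^2=v(P)-\sigma^2_{\rm eff}(P).$$
If $v(P)\le\sigma^2_{\rm eff}(P)$, then $Z=S$ for every such limit. In that case $Z_N(P)=S_N(P)+o_P(1)$, which is asymptotic linearity, a contradiction.

Thus $v(P)>\sigma^2_{\rm eff}(P)$. Both sides are continuous at $P$, so the inequality holds on a neighborhood of each $P\in\mathcal G$. ∎

### S5 Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* Part (ii) follows from Theorem 1 and Lemma 1.

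For (i) we use the Chapman–Robbins inequality, in the manner of Derumigny and Schmidt-Hieber (2023). By Cauchy–Schwarz,
$$|\mathbb E_{\bar Q_N}T_N-\mathbb E_PT_N|\le\{\chi_N^2\,\mathrm{Var}_P(T_N)\}^{1/2}.$$
Choose $\kappa=2\Gamma\epsilon$ and $t=\Gamma\omega^2\kappa^{-3/2}$. Then $\omega^2/\sqrt\kappa=2\epsilon t$ and $\Gamma\omega^4/\kappa^2=2\epsilon t^2$. Parts (a) and (b) of Lemma 2 give
$$2\,\mathrm{Bias}(T;P,\delta)\ge t(\sigma^2_{\rm eff}+2\epsilon)-\Big[(\sigma^2_{\rm eff}+\epsilon)\big\{e^{t^2(\sigma^2_{\rm eff}+2\epsilon)}-1\big\}\Big]^{1/2}.$$
As $\delta\to0$ we have $t\to0$, and the right side divided by $t$ tends to
$$\sigma^2_{\rm eff}+2\epsilon-\{(\sigma^2_{\rm eff}+\epsilon)(\sigma^2_{\rm eff}+2\epsilon)\}^{1/2}\ge\epsilon/2.$$
Since $t\epsilon=\delta^2/(8C_0^2\sqrt{2\Gamma\epsilon})$, the claim holds with $c=1/(32C_0^2\sqrt{2\Gamma})$. ∎

*Proof of Corollary 1.* Write $\mathcal K$ as an increasing union of compact sets $\mathcal K_i$. Choose $p^{(i)}\in(0,1/i]$ with $16p^{(i)}\max_{\mathcal K_i}V\le1/i$. By (2) and compactness, there are $N_i\uparrow\infty$ such that
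$$\sup_{P\in\mathcal K_i}\mathbb E_P\big[\sqrt N\{\hat\theta_{p^{(i)}}-\theta(P)\}-S_N(P)\big]^2\le2/i\qquad(N\ge N_i).$$
Take $p_N=p^{(i)}$ for $N_i\le N<N_{i+1}$.

For the last assertion, consider the sets
$$\{P\in\mathcal M:\ \|P\|_{s+1/i}\le i,\ \min(f_0,f_1,\mu,1-\mu)\ge1/i\}.$$
They have compact closures in $\mathcal M$ by the Arzelà–Ascoli theorem, and their union contains every triple of smoothness greater than $s$. ∎

### S6 Proof of Theorem 4

(i) Index the weights by the complete cases. By (6),
$$\hat\vartheta_p-\vartheta(P_N)=\frac1N\sum_{i=1}^N\{\mu(X_i)-\vartheta(P_N)\}+\frac1N\sum_{i:D_i=1}(1+mw_i)\varepsilon_i+\frac mN\Xi_N.$$
Given the $D_i$, the data follow the two-sample model, and $n/N\to\eta$ in probability. Steps 2 and 3 of Section S2 hold along every deterministic sequence with $n/N\to\eta$, so their conclusions hold here in probability.

In particular, $\sqrt N\,\Xi_N=o_p(1)$. Since $1+\tau r=1/\pi$, the conditional variance of $\sqrt N$ times the middle term converges to
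$$\eta\int\mathbb E(1+\tau W_x)^2\,\nu f_0\,dx=\mathbb E\{\nu(X)/\pi(X)\}+(1-\eta)^2\Delta_p.$$
The first term is an i.i.d. average determined by the covariates. Step 4 of Section S2, applied conditionally on all $(X_i,D_i)$, completes the proof.

(ii) Use the coordinates $(\eta,f_0,f_1,\mu)$ and the alternatives of Section S3 with $t=0$, holding $\eta$ fixed. We have $\vartheta=\eta\int\mu f_0+(1-\eta)\theta$. By (9), Lemma 2(a) therefore holds with limit $(1-\eta)\omega^2/\sqrt\kappa$.

In the proofs of Lemma 2(b) and (c), replace $n$ and $m$ by $N\eta$ and $N(1-\eta)$, and let $\psi_0$ and $\psi_1$ be the restrictions of the influence function to $D=1$ and $D=0$. Only the influence function as a whole needs to be centered. The conclusions are unchanged, with $\bar v$ a bound on its second moment. Proposition 1 and Theorem 2(i) follow as before.

For Theorem 2(ii), use the local alternatives
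$$\big(f\{1+tN^{-1/2}(\mu-\vartheta)\},\ \pi,\ \mu+tN^{-1/2}\nu/\pi\big).$$
Their score is $\mu(X)-\vartheta+D\{Y-\mu(X)\}/\pi(X)$, which is bounded and has variance $\sigma_*^2$. They change $\vartheta$ by $t\sigma_*^2N^{-1/2}+O(1/N)$. The argument of Section S4 then applies with the normalized sum of these scores in place of $S_N(P)$. ∎
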